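# Pulse-and-Glide Driving at the Limit of Drivability: A Sharp Ripple–Jerk Inequality

Claude

*Autonomous unpublished manuscript*

This paper determines how much coasting is possible with given RMS speed ripple $\sigma_v$ and RMS jerk $\sigma_j$. Whitehair, Denlinger, and Fathy used a root locus to estimate the critical jerk penalty at which pulse-and-glide stops paying. That test is local, and for a Willans-line engine with fuel shut-off it detects no benefit at all. We compare the true critical penalty with $R^{\rm sec}$, the leading-order root-locus value for the parabola that touches the fuel curve at the cruise point and passes through the idle point. We show that (i) a periodic speed profile that decelerates at rate at least $a$ for a fraction $\theta$ of the time satisfies $\sigma_v\sigma_j\ge a^2\Phi(\theta)\ge Ka^2\theta$, where the function $\Phi$ and the constant $K\approx2.467$ are explicit and best possible, (ii) if the fuel curve lies on or below its cruise tangent and has dimensionless nonconvexity $0<\varepsilon\le0.48$, then pulse-and-glide beats steady driving in the nonlinear vehicle model at every penalty below $R^{\rm sec}/K^2$, and (iii) over all fuel curves between the parabola and the tangent, with speeds limited to twice the nominal value, the extremes of the ratio of critical penalty to $R^{\rm sec}$ tend to $1/K^2$ and $1$ as $\varepsilon\to0$.

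Topics / Eco-Driving, Periodic Optimal Control

## 1. INTRODUCTION

This paper derives the exact tradeoff between coasting time, speed ripple, and jerk in pulse-and-glide (PnG) driving. A PnG vehicle alternates between accelerating and coasting. Coasting saves fuel when the engine's idle point lies below the tangent to its fuel curve at the cruise point. Long glides, however, cause speed ripple and extra drag, while short glides cause jerk.

The benefit of periodic driving is well documented. Gilbert [2] established it using relaxed and quasi-steady controls. Later studies apply the Π-test [3] and Pontryagin methods [4], [5]. Chambrion and Millerioux [6] prove the optimality of two-switch cycles for a class of on/off motors with a starting cost. Closest to this work, Whitehair, Denlinger, and Fathy [1] add a quadratic jerk penalty with weight $R$. They linearize the Pontryagin conditions and read a critical weight from a root locus.

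This literature leaves two questions open. First, how smooth can a ride with a prescribed amount of coasting be? Theorem 1 answers this exactly, without any vehicle model. Second, how accurately can a root locus predict the *global* critical weight? The test in [1] sees the fuel curve only near the cruise point, so it can miss PnG entirely. We apply it instead to a parabola through the idle point. For weakly nonconvex fuel curves between that parabola and the tangent, and speeds up to twice the nominal value, Theorems 2 and 3 show that the prediction is asymptotically correct within the factor $K^2\approx6.086$, and that no smaller factor works. We also find the sharp limiting factor for curves that rise quadratically above the tangent.

Theorem 1 is a sharp one-sided weak-type counterpart of the Hardy–Littlewood–Pólya inequality $\langle\dot v^2\rangle\le\sigma_v\sigma_j$ [7]. That inequality, with $\langle\dot v\rangle=0$, gives only $\sigma_v\sigma_j\ge a^2\theta/(1-\theta)$. This falls short by the factor $K$ as $\theta\to0$, and by an unbounded factor as $\theta\to1$. Reduction to a single arc is familiar for Kolmogorov inequalities in $L^p$ norms [8]. Periodic minimizers of related energies are studied by Müller [9] and by Giuliani, Lebowitz, and Lieb [10], who also cut profiles at their zeros and reflect the pieces. The use of a storage function follows Willems [11], and replacing a tangent by a sector bound is standard in absolute stability theory.

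Section 2 formulates the problem. Section 3 reduces arbitrary speed profiles to elementary cycles. Section 4 computes the best cycles and proves the inequality. Section 5 carries the results to the nonlinear vehicle.

## 2. PROBLEM FORMULATION

### 2.1 Vehicle Model

As in [1], the speed $v$ and propulsive force $F$ obey

$$M\dot v=F-\alpha v^2-D_0,\qquad \dot F=u, \tag{1}$$

with $\alpha>0$ and $D_0\ge0$. The fuel rate is $f(P)$, where $P=vF$. Whereas [1] fits a cubic, we allow any locally bounded Borel function $f$.

Fix a nominal speed $\bar v>0$, and let $\bar F=\alpha\bar v^2+D_0$ and $\bar P=\bar v\bar F$. We assume throughout that $f$ is differentiable at $\bar P$ and that

$$\beta=f'(\bar P)>0,\qquad q=f(\bar P)-\beta\bar P-f(0)>0 .$$

Thus $q$ is the distance of the idle point below the cruise tangent. Define the shape function $H$ by

$$f(P)=f(\bar P)+\beta(P-\bar P)+qH(w),\qquad w=P/\bar P-1 .$$

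Then $H(-1)=-1$. For $\kappa\ge0$, let $\mathcal E_\kappa$ be the class of shapes with

$$-w^2\le H(w)\le\kappa w^2\qquad(w\ge-1). \tag{2}$$

The left inequality holds whenever $f'$ is convex, since $H(w)/w^2$ is then nondecreasing. This includes the cubic of [1]. The right inequality holds with $\kappa=0$ whenever $f$ is concave. A Willans line with fuel shut-off has $f(0)=0$ and $f(P)=q+\beta P$ for $P>0$, and it belongs to $\mathcal E_0$.

### 2.2 Optimal Control Problem

Write $\langle\cdot\rangle$ for the average over a period. The objective of [1] is

$$J=\left\langle f(P)-Cv+\tfrac12Ru^2\right\rangle,\qquad C=\beta(3\alpha\bar v^2+D_0),$$

where this choice of $C$ makes $\bar v$ the nominal speed. Admissible trajectories are periodic, with any period, and have $u\in L^2$ and $F\ge0$. We add the speed range $0\le v\le2\bar v$.

Let $J^*(R)$ be the infimum of $J$, which is nondecreasing in $R$. Let $J_{ss}$ be the cost of steady driving at $\bar v$. The global critical penalty is

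$$R^{\rm crit}=\sup\{R:\ J^*(R)<J_{ss}\}.$$

For $R>0$, introduce

$$k=6\beta\alpha\bar v,\qquad R^{\rm sec}=\frac{q^2M^2}{k\bar F^4},\qquad \varepsilon=\frac{q}{k\bar v^2},$$

$$r=\sqrt{R/R^{\rm sec}},\qquad \tau=\sqrt{\varepsilon r},\qquad \eta=\alpha\bar v^2/\bar F\in(0,1].$$

The parameter $\varepsilon$ measures nonconvexity relative to drag. It is about $0.05$ for the vehicle of [1] at 15 m/s.

Set $v=\bar v(1+\tau y)$ and $F=\bar F(1+\zeta)$. Measure time in units of $\tau M\bar v/\bar F$, with primes for derivatives. Then (1) becomes

$$y'=\zeta-\eta\tau\,G_y(y),\qquad G(y)=y^2+\tfrac{\tau}{3}y^3,\qquad w=(1+\tau y)(1+\zeta)-1, \tag{3}$$

with constraints $\zeta\ge-1$ and $|\tau y|\le1$. Periodicity gives $\langle P\rangle=\langle\alpha v^3+D_0v\rangle$. Hence $J-J_{ss}$ is the average of $qH(w)+\beta\alpha(v-\bar v)^2(v+2\bar v)+Ru^2/2$, that is,

$$\frac{J-J_{ss}}{q}=\left\langle H(w)+\frac r2\left(G(y)+\zeta'^2\right)\right\rangle . \tag{4}$$

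Equations (3) and (4) are exact.

If $H$ is smooth near zero, the linearized optimality conditions have the characteristic equation

$$rs^4-H''(0)s^2+r=0$$

to leading order in $\tau$. Its roots are imaginary exactly when $r\le-H''(0)/2$. For the parabola $H=-w^2$ this reads $R\le R^{\rm sec}$, which explains the definition of $R^{\rm sec}$. For the Willans line it never holds.

## 3. APPLICATION OF A STORAGE FUNCTION

In this section, we show that no periodic profile can outperform the best cycles with one pulse and one glide. All profiles have square-integrable second derivatives.

A *half-pulse* of height $b>0$ is a function $y$ on an interval $[0,L]$ with

$$y(0)=0,\qquad y(L)=b,\qquad y'(L)=-1 .$$

Continue it with slope $-1$ until it vanishes at $\ell=L+b$. Then extend it to an odd function of period $2\ell$. We call the result an *elementary cycle* with glide fraction $b/\ell$. Its gain is

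$$\Gamma=\frac1\ell\left[b-\frac{rb^3}{6}-\int_0^L\left(\kappa y'^2+\frac r2\left(y^2+y''^2\right)\right)dt\right].$$

Taking the supremum over elementary cycles, define

$$\Psi_\kappa(r)=\max\{0,\sup\Gamma\},\qquad 1/K_\kappa=\sup\{r:\Psi_\kappa(r)>0\}. \tag{5}$$

The function $\Psi_\kappa$ is convex and nonincreasing, with values in $[0,1]$. In particular, it is continuous on $(0,\infty)$.

A half-pulse can always be *trimmed*. Replace $y'$ by $\max(y',-1)$, keep the value $y(L)$, and discard everything before the last zero. Such a zero exists because the new function lies below the old one. The result has the same height and satisfies $y\ge0$ and $y'\ge-1$. Trimming increases none of $L$, $|y|$, $|y'|$, $|y''|$, so it does not reduce a positive gain.

Section 5 will need some slack at large amplitudes. For $0<\Lambda\le\infty$, we therefore put

$$V_\Lambda(y)=\tfrac12\left(y^2+\min(y^2,\Lambda^2)\right).$$

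**Lemma 1.** *Fix $r>0$ and $\kappa\ge0$. For all sufficiently large $\Lambda$, including $\Lambda=\infty$, every periodic $y$ satisfies*

$$\left\langle \mathbf 1_Z-\kappa y'^2\mathbf 1_{Z^c}-\frac r2\left(V_\Lambda(y)+y''^2\right)\right\rangle\le\Psi_\kappa(r),\qquad Z=\{y'\le-1\}. \tag{6}$$

*Proof.* Let $\psi=\Psi_\kappa(r)$ and $b_0=\sqrt{2(1-\psi)/r}$, and take $\Lambda\ge b_0$. Define a nonnegative running cost and a storage function by

$$\mathcal L=\psi+\kappa y'^2+\frac r2\left(V_\Lambda(y)+y''^2\right),\qquad S(y)=\int_0^y\left(1-\psi-\frac r2x^2\right)^+dx .$$

Here $x^\pm=\max(\pm x,0)$. The function $S$ is odd, nondecreasing, concave on $[0,\infty)$, and constant beyond $b_0$.

We first claim that every half-pulse of height $b\le b_0$ satisfies

$$\int_0^L\mathcal L\,dt\ge S(b). \tag{7}$$

If $\max|y|\le\Lambda$, this is the inequality $\Gamma\le\psi$. For the other case, note that

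$$\max|y|\le c\,(1+\|y\|_2+\|y''\|_2)$$

with an absolute constant $c$. For $L\le1$ this follows from the boundary conditions, and for $L>1$ from the Sobolev inequality on a unit interval. Since $V_\Lambda\ge y^2/2$, a half-pulse with $\max|y|>\Lambda$ costs at least $S(b_0)$ once $\Lambda$ is large. This proves (7).

Now let $y$ be periodic. If $Z$ is empty, (6) is trivial. Otherwise, let $(t_0,t_1)$ be a component of $Z^c$, with end values $y_0$ and $y_1$. The slope is $-1$ at both ends. We claim that

$$\int_{(t_0,t_1)\cap\{y>0\}}\mathcal L\,dt\ge S(y_1^+)-S(y_0^+). \tag{8}$$

Suppose that the right side is positive, and let $b=\min(y_1-y_0^+,b_0)$. After the last time in $[t_0,t_1)$ at which $y$ equals $y_1-b\ge0$, the function $y-(y_1-b)$ is a nonnegative half-pulse of height $b$. This downward shift does not increase $\mathcal L$. By (7) and concavity, the integral in (8) is at least

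$$S(b)=S(y_1-y_0^+)\ge S(y_1)-S(y_0^+),$$

as claimed.

Applying (8) to $-y(-t)$ bounds the integral over $\{y<0\}$ below by $S(y_0^-)-S(y_1^-)$. Adding the two bounds gives

$$\int_{t_0}^{t_1}\mathcal L\,dt\ge S(y_1)-S(y_0).$$

On $Z$ we have, pointwise,

$$\psi-1+\frac r2V_\Lambda(y)\ge-S_y(y)\ge\frac{d}{dt}S(y).$$

Integrate over $Z$ and add the bounds for all components of $Z^c$. The storage terms cancel over a period, and (6) follows. ∎

## 4. EXTREMAL CYCLES AND THE SHARP INEQUALITY

### 4.1 The Tradeoff Curve

In this subsection and the next, $\kappa=0$. For fixed $L$ and $b$, the functional $\int_0^L(y^2+y''^2)\,dt$ has a unique minimizing half-pulse. It solves $y''''+y=0$ with the natural condition $y''(0)=0$. The minimum equals $y''y'-y'''y$ evaluated at $L$. Solving this linear problem gives, with $x=\sqrt2L$,

$$Q(L,b)=\frac{\sqrt2(\cosh x-\cos x)+2b(\sinh x+\sin x)+\sqrt2\,b^2(\cosh x+\cos x)}{\sinh x-\sin x}. \tag{9}$$

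Let $\phi(0)=0$, and for $0<\theta<1$ let

$$\phi(\theta)=\inf_{\ell>0}\frac{Q\big((1-\theta)\ell,\ \theta\ell\big)+(\theta\ell)^3/3}{2\ell}. \tag{10}$$

Define $\Phi$ as the greatest convex minorant of $\phi$ on $[0,1)$. It is nonnegative and nondecreasing. By (5) and convex duality,

$$\Psi_0(r)=\sup_\theta\big(\theta-r\Phi(\theta)\big),\qquad \Phi(\theta)=\sup_{r>0}\frac{\theta-\Psi_0(r)}{r}. \tag{11}$$

The rescaling $y(t)\mapsto y(\lambda t)/\lambda$ preserves slopes, glide fractions, and the product $\langle y^2\rangle\langle y''^2\rangle$. We call $y$ *balanced* if $\langle y^2\rangle=\langle y''^2\rangle$. Balancing minimizes $\langle y^2+y''^2\rangle$ over $\lambda$.

Given a nonconstant periodic speed profile, balance $y=(v-\langle v\rangle)/a$. Then $\frac12\langle y^2+y''^2\rangle=\sigma_v\sigma_j/a^2$. Lemma 1 with $\Lambda=\infty$, together with (11), yields

$$\sigma_v\sigma_j\ge a^2\Phi(\theta).$$

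To see that this is sharp, approximate the point $(\theta,\Phi(\theta))$ by a convex combination of two points of the graph of $\phi$. Run nearly optimal cycles for these two points in long blocks of the corresponding proportions, using $y=0$ for the point $(0,0)$. Trim the cycles, and collect the time saved into one more block with $y=0$. Join the blocks by fixed arcs of slope at least $-1$. The contribution of these arcs vanishes as the blocks lengthen. Since $\Phi$ is continuous, starting from a slightly larger $\theta$ restores the required glide fraction.

Simple bounds on $\Phi$ are also available. A half-pulse has $\int_0^Lty''\,dt=-\ell$, so $\int_0^Ly''^2\,dt\ge3\ell^2/L^3$ by Cauchy–Schwarz. The glide contributes $b^3/3$ to $\int_0^\ell y^2\,dt$. Therefore $\phi\ge(\theta/(1-\theta))^{3/2}$. This lower bound is convex, so it also holds for $\Phi$.

Conversely, the half-pulse with $y''=-3\ell t/L^3$ attains the Cauchy–Schwarz bound. It is concave, so $0\le y\le\ell-t$ and $\int_0^\ell y^2\,dt\le\ell^3/3$. After balancing, this gives $\phi\le(1-\theta)^{-3/2}$.

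### 4.2 The Best Constant

By (5), $K=K_0$ is the infimum of $(Q+b^3/3)/(2b)$ over $L,b>0$.

This infimum is attained. The three coefficients of the polynomial $Q(L,\cdot)$ are positive and continuous in $L$. They blow up as $L\to0$ and tend to $\sqrt2,2,\sqrt2$ as $L\to\infty$. A minimizing sequence therefore keeps $b$ in a compact subset of $(0,\infty)$ and keeps $L$ away from zero. It cannot have $L\to\infty$, because at $x=3\pi/2$ all three coefficients are strictly below their limits.

Let $y$ be an optimal half-pulse. It is positive on $(0,L]$, since otherwise we could discard an initial piece. Also $y'(0)\ne0$. Otherwise, extension by zero to the left would give another minimizer, and that minimizer could not solve $y''''+y=0$.

The endpoint variation formulas are

$$\partial_bQ=-2y'''(L),\qquad \partial_LQ=y^2-y''^2+2y'y''' ,$$

where the last expression is constant along the solution. Evaluating $\partial_LQ=0$ at $t=0$ gives $y'''(0)=0$. Hence

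$$y'(t)=c\,\cosh\frac t{\sqrt2}\,\cos\frac t{\sqrt2},\qquad c>0. \tag{12}$$

Put $\xi=L/\sqrt2$. The primitive of (12) that vanishes at zero is negative at $t=\sqrt2\pi$, and $y'(L)<0$. It follows that $\pi/2<\xi<\pi$. With $p_1=-\tan\xi$ and $p_2=\tanh\xi$, the condition $y'(L)=-1$ gives

$$b=\frac{p_1-p_2}{\sqrt2},\quad y''(L)=-\frac{p_1+p_2}{\sqrt2},\quad y'''(L)=-p_1p_2,\quad Q=\frac{p_1+p_2}{\sqrt2}+p_1p_2b .$$

Stationarity in $b$ says that

$$2K=\frac{Q+b^3/3}{b}=2p_1p_2+b^2 .$$

The last expression equals $(p_1+p_2)^2/2$. The second equality reduces to $p_1^3-3p_1=p_2^3+3p_2$. Thus

$$K=\frac{(\tanh\xi-\tan\xi)^2}{4},\qquad \tan^3\xi-3\tan\xi+\tanh^3\xi+3\tanh\xi=0 . \tag{13}$$

The root in $(\pi/2,\pi)$ is unique. Indeed, $p_2^3+3p_2$ is positive and increasing in $\xi$, while $p_1^3-3p_1$ is positive only on an initial subinterval, where it decreases.

The slope (12) is decreasing on $[0,L]$, so this cycle has $y'\ge-1$. Table 1 lists its parameters.

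Table 1 Extremal Cycle (Rounded Values)

| $\xi$ | $K$ | $L$ | $b$ | $\theta_*=b/\ell$ | $\max y'$ | $\max y$ |
|---|---|---|---|---|---|---|
| 2.0014 | 2.4670 | 2.830 | 0.858 | 0.2326 | 0.636 | 1.128 |

We have $\phi(\theta)\ge K\theta$, with equality at $0$ and $\theta_*$. Together with Section 4.1, this proves the first main result.

**Theorem 1.** *Let $a>0$. Let $v$ be a periodic speed profile with standard deviation $\sigma_v$ and finite RMS jerk $\sigma_j=\langle\ddot v^2\rangle^{1/2}$. If $\dot v\le-a$ during a fraction $\theta$ of the time, then*

$$\sigma_v\,\sigma_j\ \ge\ a^2\,\Phi(\theta).$$

*For every $\theta\in[0,1)$, the right side is the infimum of $\sigma_v\sigma_j$ over profiles with glide fraction at least $\theta$, even if $\dot v\ge-a$ is required everywhere. Moreover, $\Phi(\theta)\ge K\theta$, with equality for $\theta\le\theta_*$, and*

$$\theta^{3/2}\le(1-\theta)^{3/2}\,\Phi(\theta)\le1 . \tag{14}$$

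### 4.3 Fuel Curves Above the Tangent

For general $\kappa$, we can locate $K_\kappa$ within an additive constant. Let $m=2\kappa/r$ and $\nu=\sqrt{2+m}$. Then

$$y^2+my'^2+y''^2=(y''-\nu y'+y)^2+\frac d{dt}\left(\nu y'^2-2yy'+\nu y^2\right).$$

Solve $y''-\nu y'+y=0$ backward in time from $y=1$, $y'=-1$. The solution decays exponentially, and the left side above has integral $2\nu+2$. Cutting off the tail gives a half-pulse of positive gain whenever $1/r>\nu+7/6$. Squaring shows that this holds at $1/r=2\kappa+2.6$.

In the other direction, split any half-pulse at its maximum, where $y'=0$ and $y\ge b$. On the first part, $\int(y^2+my'^2)\,dt\ge\sqrt m\,b^2$. On the second, $\int(my'^2+y''^2)\,dt\ge\sqrt m$. The sum is at least $2\sqrt m\,b$, so $\Gamma\le0$ when $2\kappa r\ge1$. Since the gain is nonincreasing in $\kappa$, we conclude that

$$\max(K,2\kappa)\le K_\kappa\le2\kappa+2.6 . \tag{15}$$

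## 5. EXTENSION TO THE NONLINEAR MODEL

### 5.1 A Guaranteed Benefit

We now use the slope of a cycle as the force command. The main observation is that quadratic drag can only reduce the resulting ripple cost.

Let $Y$ be odd and periodic, with $Y'\ge-1$. Suppose that its amplitude $A=\max|Y|$ satisfies

$$2\tau A\le1 . \tag{16}$$

Set $\zeta=Y'$ and $y=Y+z$. Then (3) becomes

$$z'=-\eta\tau\,G_y(Y+z).$$

On $|\tau y|\le1$, the function $G$ is convex and $G_y$ has the sign of $y$. The interval $[-A,A]$ is therefore forward invariant for $z$, and the period map has a fixed point in it. This gives an admissible periodic trajectory with $|y|\le2A$.

By convexity, $G(Y)\ge G(y)-G_y(y)z$. The last term is a multiple of $zz'$, so it has zero average. Also $\langle Y^3\rangle=0$, because $Y$ is odd. Hence $\langle G(y)\rangle\le\langle Y^2\rangle$, and (4) gives

$$\frac{J-J_{ss}}q\le\langle H(w)\rangle+\frac r2\left\langle Y^2+Y''^2\right\rangle . \tag{17}$$

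If $Y$ is a trimmed elementary cycle, then $w=-1$ exactly on its glides. When $H\le0$, inequality (17) therefore reads $J\le J_{ss}-q\Gamma$, with $\kappa=0$. It remains to check (16), which is $4\varepsilon rA^2\le1$.

- For $r<1/K$, the cycle of Table 1 has $\Gamma>0$ and $A<1.129$. Condition (16) holds if $\varepsilon\le0.48$.
- For general $r$, take any cycle of positive gain, then trim and balance it. Neither step reduces the gain. Positivity gives $r\int_0^\ell Y^2\,dt<b\le A$. Descending from $A$ to zero with slope at least $-1$ gives $\int_0^\ell Y^2\,dt\ge A^3/3$. Thus $rA^2<3$, and (16) holds if $\varepsilon\le1/12$.

This proves the following nonasymptotic result.

**Theorem 2.** *Suppose that $H\le0$, as holds for every concave fuel curve. If $\varepsilon\le0.48$, then*

$$R^{\rm crit}\ge R^{\rm sec}/K^2 .$$

*If $\varepsilon\le1/12$, then $J^*(R)\le J_{ss}-q\,\Psi_0(r)$ for every $R>0$.*

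The first assertion uses only powers below $3.3\bar P$, so it needs $H\le0$ only in that range.

### 5.2 Sharpness

Call a member of $\mathcal E_\kappa$ a *shut-off engine* if $H(w)=\kappa w^2$ for $w\ge-1+\varepsilon$. For $\kappa=0$ these include the Willans line and smooth concave versions of it. We show that shut-off engines are asymptotically the worst members of $\mathcal E_\kappa$, and that the parabola is asymptotically the best.

Fix $r$ and $\kappa$, and let $\varepsilon\to0$, so that $\tau\to0$. All error terms below are uniform in $\eta$ and in the engine.

**Constructions.** For a fixed trimmed cycle $Y$ with bounded slope, (16) eventually holds and $w=Y'+O(\tau)$. Every cycle has bounded slope, since $Y''\in L^2$. By (17), every engine in $\mathcal E_\kappa$ satisfies

$$(J^*-J_{ss})/q\le-\Psi_\kappa(r)+o(1). \tag{18}$$

If $H=-w^2$ on $[-1,1]$, take $Y=\frac12\sin t$ instead. Then (17) gives

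$$(J^*-J_{ss})/q\le(r-1)/8+O(\tau). \tag{19}$$

**Estimates for arbitrary trajectories.** Take any admissible trajectory, and put

$$\delta=\tau^{1/4},\qquad\Lambda=\delta/\tau,\qquad N=\langle y^2+y''^2\rangle,\qquad E=\langle V_\Lambda(y)+y''^2\rangle .$$

Integration by parts gives $\langle y'^2\rangle\le N/2\le E$. The implied constants below do not depend on the trajectory.

By (3), $y'\ge-4$. Since $\langle y^2y'\rangle=0$, this implies $\langle y^2|y'|\rangle\le8N$. Next, $|y|\le1/\tau$ gives

$$\langle|y'|^3\rangle=-2\langle y|y'|y''\rangle\le2N/\tau .$$

By Cauchy–Schwarz,

$$\langle|y|\,y'^2\rangle\le4N/\sqrt\tau . \tag{20}$$

Equation (3) also gives $w=(1+\tau y)y'+O(\tau|y|)$ and $\zeta'=y''+O(\tau|y'|)$. With (20), we obtain

$$\langle|w^2-y'^2|\rangle=O(\delta)E,\qquad\langle\zeta'^2\rangle=\langle y''^2\rangle+O(\delta)E . \tag{21}$$

Finally, $G\ge(1-\delta)V_\Lambda$. For $|y|\le2\Lambda$ this holds because $G\ge(1-\delta)y^2$. For $|y|>2\Lambda$ it holds because $G\ge\frac23y^2$ and $V_\Lambda\le\frac58y^2$. Thus (4) yields

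$$\frac{J-J_{ss}}q\ge\langle H(w)\rangle+\left(\frac r2-O(\delta)\right)E . \tag{22}$$

**Engines above the parabola.** Let $\hat y$ be $y$ clipped to $[-\Lambda,\Lambda]$. Then

$$\langle y'^2\mathbf 1_{|y|<\Lambda}\rangle=-\langle\hat y\,y''\rangle\le E/2 .$$

By (20), $\langle y'^2\mathbf 1_{|y|\ge\Lambda}\rangle\le4\delta N$. If $H\ge-w^2$, then (21) and (22) give

$$\frac{J-J_{ss}}q\ge\left(\frac{r-1}2-O(\delta)\right)E . \tag{23}$$

**Shut-off engines.** Let $\mu=1-3\delta$ and $Z=\{y'\le-\mu\}$. Suppose that $|y|\le\Lambda$ and $w<-1+\varepsilon$ at some time. For small $\varepsilon$ we then have $1+\zeta\le\varepsilon/(1-\delta)\le\delta$, so (3) places that time in $Z$. Since $H\ge-1$ everywhere, it follows that

$$H(w)\ge-\mathbf 1_Z+\kappa w^2\mathbf 1_{Z^c}-(1+\kappa)\mathbf 1_{|y|>\Lambda}.$$

The last indicator has average at most $N/\Lambda^2=O(\delta)E$.

Fix $0<r_1<r$. Since $\Lambda\to\infty$, Lemma 1 eventually applies to $y/\mu$, with parameter $r_1$ and cutoff $\Lambda/\mu$. Together with (21), it gives

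$$\langle H(w)\rangle\ge-\Psi_\kappa(r_1)-\left(\frac{r_1}2+O(\delta)\right)E .$$

Substituting into (22), we find that for all sufficiently small $\varepsilon$,

$$(J^*-J_{ss})/q\ge-\Psi_\kappa(r_1). \tag{24}$$

These bounds have the following consequences for small $\varepsilon$.

- If $r<1/K_\kappa$, PnG beats steady driving for every engine in $\mathcal E_\kappa$, by (18).
- If $r>1/K_\kappa$, steady driving is globally optimal for every shut-off engine, by (24) with $r_1=1/K_\kappa$.
- If $r<1$, PnG beats steady driving for the parabola, by (19).
- If $r>1$, steady driving is globally optimal for every engine with $H\ge-w^2$, by (23).

Letting $r_1\uparrow r$ in (24) also matches (18). We have proved the following.

**Theorem 3.** *Fix $\kappa\ge0$, and consider the problem of Section 2.2. As $\varepsilon\to0$,*

$$\inf_{H\in\mathcal E_\kappa}\frac{R^{\rm crit}}{R^{\rm sec}}\to\frac1{K_\kappa^2},\qquad \sup_{H\in\mathcal E_\kappa}\frac{R^{\rm crit}}{R^{\rm sec}}\to1 .$$

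*Here $K_0=K$ is given by (13), and $K_\kappa$ satisfies (15). Shut-off engines attain the first limit. For them, $(J_{ss}-J^*)/q\to\Psi_\kappa(r)$ at each fixed $r>0$.*

In particular, neither the constant $K^2$ nor the function $\Psi_0$ in Theorem 2 can be improved uniformly over the stated ranges of $\varepsilon$.

By (11) and (14),

$$1-\Psi_0(r)\le\tfrac53\left(\tfrac32r\right)^{2/5}\approx1.96\,(R/R^{\rm sec})^{1/5},$$

and the two sides are asymptotically equal as $r\to0$. In the weakly nonconvex limit, and with no cap on engine power, a Willans engine therefore approaches its ideal benefit $q$ only at the rate $R^{1/5}$.

### 5.3 Numerical Illustration

Take the vehicle of [1] with air density 1.2 kg/m³, so that $M=1605$ kg, $\alpha=0.396$ kg/m, and $D_0=141.7$ N. Above 24 m/s, its coasting deceleration exceeds 0.23 m/s². By Theorem 1, coasting at such speeds for half of the time with $\sigma_v=0.3$ m/s requires $\sigma_j>0.21$ m/s³, whatever the powertrain or controller.

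Now give this vehicle an illustrative Willans line with $q=0.15$ g/s and $\beta=6\times10^{-5}$ g/J. At $\bar v=25$ m/s we have $\varepsilon\approx0.067$ and $R^{\rm sec}\approx7.1\times10^{-4}$. The local test predicts steady driving for every $R>0$. Theorem 2 shows that PnG wins for all $R<1.16\times10^{-4}$, and that at $R=10^{-7}$ it lowers $J$ by at least $0.66q$.

## 6. CONCLUSIONS

This paper establishes two limits on drivability-constrained PnG driving.

First, the product of speed ripple and RMS jerk needed to coast for a fraction $\theta$ of the time has the exact infimum $a^2\Phi(\theta)$. The cycle that buys coasting most cheaply has the $\cosh\cdot\cos$ acceleration pulse (12) and coasts for about 23% of its period.

Second, the root locus of [1] becomes a global test when it is applied to the parabola through the idle point. For fuel curves between that parabola and the cruise tangent, and speeds up to twice the nominal value, the worst-case overestimate of the critical penalty tends to $K^2\approx6.086$ as $\varepsilon\to0$. The guarantee that PnG wins below $R^{\rm sec}/K^2$ holds for all $\varepsilon\le0.48$. The matching optimality statements are asymptotic, and the sharp factor at a fixed positive $\varepsilon$ remains open.
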